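# Sparse linear regression on unknown Gaussian polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-sparse linear regression with $d$ Gaussian covariates that follow an unknown graphical model. We assume neither faithfulness nor a bound on the condition number, so the graph cannot in general be recovered. For polytrees of in-degree at most $D$, we give an algorithm that reaches excess risk $\varepsilon\sigma^2$ from $O((\min(k,D)^2+k/\varepsilon)\log d)$ samples. Its running time is a fixed polynomial, whatever $D$ is. The second term is the minimax rate. The first is necessary for efficient algorithms, up to logarithms, under a hardness assumption that we support with a low-degree bound. The same method attains the minimax rate on unknown graphs of bounded treewidth.

## 1 Introduction

Sparse linear regression is a basic task in high-dimensional statistics. We observe $n$ independent copies of
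$$X\sim\mathcal N(0,\Sigma),\qquad Y=w^\top X+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2),$$
where $\xi$ is independent of $X$ and $w\in\mathbb R^d$ has at most $k$ nonzero entries. The goal is an estimate with
$$(\hat w-w)^\top\Sigma(\hat w-w)\le\varepsilon\sigma^2.\tag{1.1}$$
Exhaustive search achieves this with $O(k\log d/\varepsilon)$ samples for every $\Sigma$. The Lasso does so when $\Sigma$ is well conditioned, but it can need $\Omega(\sqrt d)$ samples even when $X$ is a random walk. Kelner, Koehler, Meka and Rohatgi [KKMR21] proved this lower bound, and also showed that graphical structure can replace good conditioning. If the dependency graph of $X$ has treewidth $t$ and *is given*, then $kt\,\mathrm{polylog}(d)/\varepsilon$ samples suffice in polynomial time.

Their result leaves two gaps. First, the graph is rarely known. Recovering it requires lower bounds on the edge strengths, and learning the distribution instead takes $\Omega(d)$ samples even for trees [WGTAB24].

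Second, simple directed models need not have small treewidth. In a polytree, the parents of each node form a clique in the dependency graph, and these cliques can hide the signal. Let $X_1,\dots,X_{k-1},\eta$ be independent standard Gaussians, and set $X_k=X_1+\dots+X_{k-1}+\zeta\eta$ with $\zeta$ tiny. Then $\eta$ is a $k$-sparse combination of the covariates, but no proper subset of these $k$ explains more than a $\zeta^2$ fraction of its variance. A polytree can contain $\Omega(d)$ near-dependencies, overlapping and at different scales.

We consider three questions:

1. (Polytrees) Is efficient regression possible from $\mathrm{poly}(k)\log d$ samples on every unknown polytree?
2. (Computational cost) Can an efficient algorithm match exhaustive search there?
3. (Bounded treewidth) Does the algorithm need to know the graph?

### 1.1 Our Contributions

**Polytrees.** Let the in-degree be at most $D$, which may be as large as $d$, and put $k_0=\min(k,D)$. We achieve (1.1) in polynomial time with
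$$n=O\big((k_0^2+k/\varepsilon)\log d\big).\tag{1.2}$$
This bound involves no edge strength, condition number or signal-to-noise ratio, and the output is $O(k)$-sparse.

**Computational Cost.** An efficient algorithm using fewer than $k_0^2/\mathrm{polylog}(d)$ samples would solve a negative-spike sparse PCA problem in a regime where we prove that low-degree polynomials fail. The hard polytree is a star. If that problem is hard, then (1.2) is optimal among efficient algorithms up to logarithmic factors.

**Bounded Treewidth.** On an unknown graph of treewidth $t\ge1$, we achieve (1.1) in time polynomial for fixed $t$, with
$$n=O(kt\log d/\varepsilon).\tag{1.3}$$

We build on the central idea of Wang, Gao, Tai, Aragam and Bhattacharyya [WGTAB24]. Empirical Gaussian conditional mutual information obeys the chain rule exactly, and it separates $0$ from $\lambda$ with about $1/\lambda$ samples under any covariance. They use this to learn trees. We use it to find stand-ins for the strongest parents of each node, by exchanging variables under such tests. The stand-ins need not be the true parents, but they supply the large moves that a local search over supports needs.

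### 1.2 Other Related Work

**Ill-Conditioned Regression.** The closest work is [KKMR21], which includes a rate-optimal variant for known graphs of bounded treewidth. [KKMR23] treats a known covariance with few outlying eigenvalues, and asks which other natural ill-conditioned families are tractable. [KKMR24] allows an unknown covariance that is well conditioned after rescaling and removing a low-rank part. [KKMM20] requires the joint law of $(X,Y)$ to be walk-summable, and [CMS25] requires a random support. None of these covers all polytrees with a worst-case $w$. Our lower bound adapts the sparse PCA reductions of [KKMR24, BDT24] so that the design becomes a polytree.

**Learning Trees and Polytrees.** The tester originates in the discrete setting [BGPV21], and a Gaussian version was found independently in [GKS24]. Polytrees with known skeleton are learned in [CYBC24, WGTAB24] from a number of samples nearly linear in $d$.

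**Local Search.** Algorithm 1 is a grow–shrink procedure [MT99, Zha11] with added screening and merging steps. Algorithm 2 follows the pattern of $\ell_0$-penalized local search with a decreasing penalty [HM20]. Adding learned features is the theme of [KKMR23], and analyzing local optima through separators goes back to [MR10, CH12].

## 2 Preliminaries and Tools

**Preliminary Notions.** We assume $\Sigma\succ0$, $\sigma>0$, $d\ge2$ and $\varepsilon,\delta\in(0,1)$. The letter $C$ and the symbol $\gtrsim$ hide absolute constants. Time is counted in arithmetic operations. Our algorithms are invariant under rescaling of coordinates, so the analysis assumes $\operatorname{var}(X_j)=1$.

We treat $Y$ as coordinate $0$ and write $y=e_0$. For vectors $g,h$, let $\langle g,h\rangle$ be the covariance of the corresponding linear combinations, and let $\langle g,h\rangle_n$ be the sample mean of their product. The norms are $\|\cdot\|$ and $\|\cdot\|_n$, so (1.1) reads $\|\hat w-w\|^2\le\varepsilon\sigma^2$. We write $\mathbb R^S$ for the vectors supported on $S$, and $\rho(i,j)$ for correlation. Fix a set $T\supseteq\operatorname{supp}(w)$ of size $k$.

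**Gaussian Bayesian Networks.** A Gaussian network satisfies $X_v=\sum_{p\in\mathrm{pa}(v)}\beta_{vp}X_p+\eta_v$ with independent $\eta_v\sim\mathcal N(0,\sigma_v^2)$. The *family* $\phi_v$ consists of $v$ and its parents. The vectors $z_v=e_v-\sum_p\beta_{vp}e_p$ represent the noises, so they form an orthogonal basis. For $\Delta=\sum_v\alpha_vz_v$ and a set $\mathcal C$ of families, put $\Delta_{\mathcal C}=\sum_{\phi_v\in\mathcal C}\alpha_vz_v$. The following is immediate.

**Fact 2.1.** *Disjoint sets of families give orthogonal vectors $\Delta_{\mathcal C}$. Coordinate $j$ of $\Delta_{\mathcal C}$ equals $\Delta_j$ if every family containing $j$ is in $\mathcal C$, and equals $0$ if none is.*

**Polytrees.** A polytree is a network whose skeleton is a tree. Coefficients may be zero, and $D\ge1$ bounds the number of nonzero coefficients at a node.

Fix $v$ and order its parents $p_1,p_2,\dots$ so that their coefficients satisfy $|\beta_1|\ge|\beta_2|\ge\cdots$. The *branch* $B_i$ is the component of $p_i$ in the skeleton with $v$ removed. The branches and $\eta_v$ are mutually independent. Hence, for $Q\subseteq\bigcup_iB_i$,
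$$\operatorname{var}(X_v\mid X_Q)=\sigma_v^2+\sum_i\beta_i^2\operatorname{var}(X_{p_i}\mid X_{Q\cap B_i}).\tag{2.1}$$
The variables outside the branches are independent of the branches given $X_v$.

**Conditional Mutual Information Tester.** Let $\mathcal E(q,\gamma)$ be the event that
$$|\langle g,h\rangle_n-\langle g,h\rangle|\le\gamma\|g\|\|h\|\quad\text{whenever }|\operatorname{supp}g\cup\operatorname{supp}h|\le q.$$
Gaussian covariance concentration [Ver18, Theorem 4.6.1] and a union bound show that it has probability at least $1-\delta$ when $n\gtrsim q\log(d/\delta)/\gamma^2$. We always take $\gamma\le1/10$, so squared norms of $q$-sparse vectors are preserved up to a factor in $[0.9,1.1]$.

Write
$$I(v;A\mid B)=\tfrac12\log\frac{\operatorname{var}(X_v\mid X_B)}{\operatorname{var}(X_v\mid X_{A\cup B})},$$
and define $\hat I$ in the same way from least-squares residuals. Both are nonnegative and obey the chain rule. The next lemma extends the tester of [WGTAB24] to sets.

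**Lemma 2.2.** *On $\mathcal E(q,\gamma)$, if $|A\cup B|<q$, then $\hat I\le3I+2\gamma^2$ and $I\le3\hat I+2\gamma^2$.*

## 3 Regression on Polytrees

Let $m=C_*k$, where the absolute constant $C_*\ge500$ is fixed in Appendix B.5.

### 3.1 Learning the Families

Regressing $X_v$ on the other variables does not reveal its parents, because a child may predict it better. We therefore guess the strongest parent $a$ and discard every variable visibly dependent on $X_a$. The other branches survive this screening, while every informative variable on the side of the children is removed.

Put $m_0=\min(m,D)$ and $\lambda=1/(100m_0)$.

> **Algorithm 1: Families**
>
> Start the list $\mathcal Z$ with the pairs $(v,e_v)$. For each ordered pair $v\ne a$:
>
> 1. Let $U=\{j\ne v,a:\hat I(j;a)\le\lambda/(1000m_0)\}$ and $Q=\{a\}$.
> 2. Repeatedly apply the first applicable rule, for at most $Cm_0d\log d$ steps. Here $q,q'\in Q\setminus\{a\}$ are distinct and $j\in U\setminus Q$.
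>    - *Delete* $q$ if $\hat I(v;q\mid Q-q)\le\lambda$.
>    - *Merge*, replacing $q,q'$ by $j$, if $\hat I(v;q,q'\mid Q-q-q'+j)\le\lambda/2$.
>    - *Add* $j$ if $|Q|<2m_0$ and $\hat I(v;j\mid Q)\ge3\lambda$.
> 3. Put $(v,\hat z)$ in $\mathcal Z$, where $\hat z=e_v-\sum_{q\in Q}b_qe_q$ is the least-squares residual.

Let $\tau_v^2=\sigma_v^2+\sum_{i>m}\beta_i^2$ be the variance of $X_v$ left unexplained by its $m$ strongest parents.

**Lemma 3.1.** *If $n\gtrsim m_0^2\log(d/\delta)$, the following holds with probability at least $1-\delta$. For every $v$, the list contains a pair $(v,\hat z)$ such that the members of $Q$ lie in distinct branches of $v$ and $\|\hat z\|\le16\tau_v$.*

We do not need to know which entries of $\mathcal Z$ these are. The others only add options to the search below.

### 3.2 Regression Upper Bounds

For $S\subseteq[d]$, let $u\in\mathbb R^S$ be the least-squares fit of $Y$. Define
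$$f(S)=\|y-u\|_n^2,\qquad F_\mu(S)=f(S)+\mu|S|.$$
A *move* $(J,K)$, with $K\subseteq S$, replaces $S$ by $(S\setminus K)\cup J$. We allow three kinds. In the last two, $(v,\hat z)$ ranges over $\mathcal Z$ and $\ell\ge0$ over all feasible integers.

- **Small moves.** Any $(J,K)$ with $|J|,|K|\le r$, where $r=500$.
- **Family additions.** Here $K=\emptyset$, and $J$ consists of $v$ and the $\ell$ members $q\in Q$ for which $b_qe_q$ is farthest from $\mathbb R^S$ in $\|\cdot\|_n$.
- **Family exchanges.** Choose $a_0\in S$ and $q_0\in Q$ with $b_{q_0}\ne0$, and let $\alpha$ minimize $\|\alpha b_{q_0}e_{q_0}-u_{a_0}e_{a_0}\|_n$. Call $q\in Q$ *matched* if some $a\in S$ satisfies
$$\|\alpha b_qe_q-u_ae_a\|_n^2\le\mu/1000,$$
and pick one such *partner* $a(q)$. Let $K$ be the set of partners. Let $J$ consist of $v$ and the $\ell$ unmatched members with the largest $\|b_qe_q\|_n$. Both $(J,K)$ and $(J,\emptyset)$ are allowed.

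A family exchange replaces a long sum of parents of $v$ by $X_v$ minus the few remaining parents. We call $S$ *$\mu$-stable* if no allowed move lowers $F_\mu$ by $\mu/2$ or more.

> **Algorithm 2: Regression**
>
> 1. Compute $\mathcal Z$. Set $S=\emptyset$ and $\mu=f(\emptyset)$.
> 2. Apply moves that lower $F_\mu$ by at least $\mu/2$ until $S$ is $\mu$-stable.
> 3. If $\mu k\le c_0\varepsilon f(S)$, output the fit on $S$. Otherwise halve $\mu$ and return to step 2.

The absolute constant $c_0$ is also fixed in Appendix B.5.

**Theorem 3.2.** *Let $X$ follow any Gaussian polytree of in-degree at most $D$. If*
$$n\gtrsim\big(\min(k,D)^2+k/\varepsilon\big)\log(d/\delta),$$
*then with probability at least $1-\delta$, Algorithm 2 returns an $O(k)$-sparse $\hat w$ satisfying (1.1) in time $\mathrm{poly}(n,d)\log(2\operatorname{var}(Y)/\sigma^2)$. The polynomial does not depend on $k$ or $D$.*

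The quadratic term comes only from Algorithm 1, so those samples may be unlabeled. The main step of the proof describes the stable sets.

**Proposition 3.3.** *Assume $\mathcal E(4m,1/10)$ and the conclusion of Lemma 3.1. Let $S$ be $\mu$-stable with $|S|\le m/2$, and put $\Delta=w-u$. For an absolute constant $A$ that does not depend on $C_*$,*
$$\langle y-u,\Delta\rangle_n\le A\sqrt{\mu k}\,\|\Delta\|,\tag{3.1}$$
$$|S|\le A\big(k+\|\Delta\|^2/\mu\big).\tag{3.2}$$

The first inequality forces a stable set to predict well, and the second forces it to be small.

### 3.3 Regression Lower Bounds

Already for $\Sigma=I$ and $k\le d/2$, every estimator needs $\Omega(k\log(d/k)/\varepsilon)$ samples [RWY11]. For the quadratic term we reduce from a testing problem.

**Problem 3.4.** Given $n$ samples in $\mathbb R^d$, decide whether they come from $\mathcal N(0,I)$ or from $\mathcal N\big(0,I-\frac1{k_0+1}\mathbf 1_H\mathbf 1_H^\top\big)$, where $H$ is a uniformly random set of size $k_0$. Call the two joint laws $P_0$ and $P_1$.

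**Theorem 3.5.**

1. *Suppose a polynomial-time algorithm achieves (1.1) with $\varepsilon=1/2$ and probability $0.9$, from $n$ samples, on all polytrees of in-degree at most $D$. Then Problem 3.4 can be solved in polynomial time from $n+O(\log d)$ samples, with both error probabilities at most $0.2$.*
2. *If $n+\nu\le k_0^2/\nu$, every polynomial $p$ of degree at most $\nu$ in the samples satisfies*
$$(\mathbb E_{P_1}p-\mathbb E_{P_0}p)^2\le\big(e^{2k_0^2/d}-1\big)\operatorname{var}_{P_0}(p).$$

For $d=k_0^3$, part 2 shows that polynomials of polylogarithmic degree cannot separate the two laws below $k_0^2/\mathrm{polylog}(d)$ samples. This is evidence of hardness only. Our lower bound for *all* efficient algorithms is conditional on Problem 3.4 being hard in that range.

## 4 Regression on Bounded Treewidth

Suppose $\Sigma^{-1}$ is supported on an unknown graph of treewidth at most $t$, with $t\ge1$. Run Algorithm 2 with $\mathcal Z=\emptyset$, with $r=24(t+1)$, and with $\bar k=k(t+1)$ in place of $k$.

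**Theorem 4.1.** *If $n\gtrsim kt\log(d/\delta)/\varepsilon$, then with probability at least $1-\delta$ the algorithm returns an $O(kt)$-sparse $\hat w$ satisfying (1.1) in time $d^{O(t)}\mathrm{poly}(n)\log(2\operatorname{var}(Y)/\sigma^2)$.*

For fixed $t$ and $k\le d^{0.99}$, this is the minimax sample size. The price of not knowing the graph is that $t$ enters the exponent of the running time, which it does not in [KKMR21].

## 5 Comparison and Discussion

Three tasks can now be compared on Gaussian polytrees. Learning the distribution needs $\Omega(d)$ samples. Learning the structure needs $\Theta(\log d/c^2)$ samples, where $c$ is a faithfulness parameter [WGTAB24]. Regression is logarithmic in $d$ and needs no such parameter.

The in-degree has no effect on the statistical cost of regression, but it appears to govern the cost for efficient algorithms. By Theorem 3.2 there is no gap when $\min(k,D)^2\le k/\varepsilon$. Theorem 3.5 indicates a gap beyond that point, up to logarithms.

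The exponent in our running time is a large constant that we have not optimized, and we report no experiments. Polytrees with hidden nodes remain open, as does a running time polynomial in both $d$ and $t$ for unknown graphs.

## A Proofs of Section 2

*Proof of Lemma 2.2.* Let $x$ be the population residual of $e_v$ on $\mathbb R^{A\cup B}$, and let $x+g$ be its population residual on $\mathbb R^B$. Then $g\in\mathbb R^{A\cup B}$, and $G:=e^{2I}-1=\|g\|^2/\|x\|^2$.

Let $\hat P$ be the empirical projection onto $\mathbb R^{A\cup B}$. Since $\langle x,\hat Px\rangle=0$, we have $\|\hat Px\|_n^2=\langle x,\hat Px\rangle_n\le\gamma\|x\|\|\hat Px\|$. Thus $\|\hat Px\|_n\le\gamma\|x\|/\sqrt{1-\gamma}$. The empirical residual variances $\hat V$ satisfy
$$\hat V(B)\le\|x+g\|_n^2=\hat V(A\cup B)+\|\hat Px+g\|_n^2,\qquad \hat V(A\cup B)\ge(1-\gamma)\|x\|^2.$$
Therefore
$$\hat G:=e^{2\hat I}-1\le2\,\frac{1+\gamma}{1-\gamma}\,G+\frac{2\gamma^2}{(1-\gamma)^2}\le3G+4\gamma^2.$$
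Exchanging the two inner products replaces $\gamma$ by $\gamma/(1-\gamma)$ and gives $G\le3\hat G+4\gamma^2$. Both claims follow from $1+3G+4\gamma^2\le(1+G)^3e^{4\gamma^2}$. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

Work on $\mathcal E(2,\gamma_0)\cap\mathcal E(4m_0,\gamma_1)$, where $2\gamma_0^2=\lambda/(1000m_0)$ and $2\gamma_1^2=\lambda/50$. The stated sample size suffices for both events.

Fix $v$, and note that $\tau_v^2=\sigma_v^2+\sum_{i>m_0}\beta_i^2$. If $\tau_v^2\ge1/2$, take $\hat z=e_v$. Otherwise $\beta_1^2\ge1/(2m_0)$, and we follow the run with $a=p_1$.

**The set $Q$ stays inside the branches.** Suppose $j\in U$ is outside them. Lemma 2.2 gives $\rho(j,a)^2\le2I(j;a)\le8\lambda/(1000m_0)$. Since $\rho(j,a)=\rho(j,v)\beta_1$, we get $I(v;j)\le\rho(j,v)^2\le0.016\lambda$.

For $Q_0$ inside the branches, $X_j$ is independent of $X_{Q_0}$ given $X_v$, so $I(v;j\mid Q_0)\le I(v;j)$. Hence $\hat I(v;j\mid Q_0)<\lambda/2$, and $j$ is never added.

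If $j$ entered by a merge, Delete would not have applied. With $Q_0=Q-q-q'$, the chain rule would then give
$$\hat I(v;j\mid Q_0)=\hat I(v;j,q,q'\mid Q_0)-\hat I(v;q,q'\mid Q_0+j)\ge\hat I(v;q\mid Q-q)-\lambda/2>\lambda/2,$$
a contradiction.

**One member per branch.** Call $Q$ *clean* if neither Delete nor Merge applies. Every $p_i$ with $i\ge2$ is independent of $a$, so it lies in $U$. If $Q\cap B_i$ contains $p_i$ and another member $q$, then $I(v;q\mid Q-q)=0$ by (2.1), and Delete applies. If it contains two members but not $p_i$, then Merge applies with $j=p_i$ for the same reason. So a clean $Q$ has at most one member per branch.

**Termination.** Every step raises $\Psi=\hat I(v;Q)-2\lambda|Q|$ by at least $\lambda$. For clean $Q$, (2.1) writes $V=\operatorname{var}(X_v\mid X_Q)$ as a sum of at most $d$ terms from a fixed list of at most $2d$ numbers. The sum is within a factor $d$ of its largest term. At clean states, $\Psi$ therefore lies in a union of $2d$ intervals of length $O(\log d)$, so the run visits $O(m_0d\log d)$ clean states.

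Additions occur only at clean states, and the other two rules shrink $Q$. The run thus ends within the step limit, with no rule applicable.

**Residual variance.** Suppose the final $Q$ has $2m_0$ members. A member $q\ne a$ in $B_i$ has $I(v;q\mid Q-q)\ge\lambda/4$ by Lemma 2.2. By (2.1), $\beta_i^2\ge V(e^{\lambda/2}-1)\ge\lambda V/2$. At least $m_0$ of these indices exceed $m_0$, so $\tau_v^2\ge V/200$.

Otherwise Add fails its test, so $I(v;p_i\mid Q)\le10\lambda$ for every $i$. This gives $\beta_i^2\operatorname{var}(X_{p_i}\mid X_Q)\le20\lambda V$. Using this for $i\le m_0$ in (2.1) yields $V\le\tau_v^2+V/5$.

In both cases $\|\hat z\|^2\le(1.1/0.9)V\le250\tau_v^2$. ∎

### B.2 Preliminaries

In B.2–B.4 we assume the hypotheses of Proposition 3.3 and write $\Lambda(h)=\langle y-u,h\rangle_n$.

**Lemma B.1.** *Let $(J,K)$ be an allowed move.*

1. *Every $h\in\mathbb R^{S\cup J}$ satisfies $|\Lambda(h)|\le\sqrt{2\mu|J|}\,\|h\|$.*
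2. *If $|K|\ge2|J|$ and $u+h\in\mathbb R^{(S\setminus K)\cup J}$, then $\|h\|^2\ge\mu|K|/100$.*

*In particular, $u_a^2\ge\mu/100$ for all $a\in S$.*

*Proof.* For part 1, note that $\Lambda$ vanishes on $\mathbb R^S$, which covers $J=\emptyset$. Otherwise $(J,\emptyset)$ is allowed, and stability gives $\Lambda(h)^2/\|h\|_n^2\le f(S)-f(S\cup J)\le1.5\mu|J|$.

For part 2, assume $K\ne\emptyset$. By stability, the move raises $f$ by more than $\mu(|K|-|J|-\frac12)\ge\mu|K|/4$. By part 1, it raises $f$ by at most $2\sqrt{\mu|K|}\,\|h\|+1.1\|h\|^2$. These bounds are incompatible if $\|h\|^2<\mu|K|/100$.

The last claim is the case $J=\emptyset$, $K=\{a\}$, $h=-u_ae_a$. ∎

For a node $v$, the symbols $\hat z$, $Q$ and $b_q$ now refer to the entry given by Lemma 3.1.

**Lemma B.2.** *Let $h=\alpha e_v+h'$, with $h'$ supported on at most $m$ branches of $v$. Let $g_i$ be the restriction of $h-\alpha\hat z$ to $B_i$. Then the $g_i$ are orthogonal, and*
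$$h=\alpha\hat z+\sum_ig_i,\qquad\|\alpha\hat z\|\le16\|h\|,\qquad\sum_i\|g_i\|^2\le289\|h\|^2.$$

*Proof.* The noise $\eta_v$ and the branches that $h'$ does not touch contribute independent terms to $h^\top X$. Hence $\|h\|^2\ge\alpha^2\tau_v^2$. Now use Lemma 3.1, the triangle inequality and the independence of the branches. ∎

**Lemma B.3.** *The matrix $\Gamma=\operatorname{cov}(X_Q\mid X_S)$ satisfies $\Gamma\preceq2\operatorname{diag}(\Gamma)$.*

*Proof.* Conditioning on the part of $S$ inside the branches leaves a diagonal covariance. The rest of $S$ depends on the branches only through $X_v$, so conditioning on it subtracts a matrix of the form $\psi\psi^\top$. Evaluating $\Gamma\succeq0$ at the vector $(|x_q|\operatorname{sgn}\psi_q)_q$ gives $\sum_{q\ne q'}|\Gamma_{qq'}x_qx_{q'}|\le\sum_q\Gamma_{qq}x_q^2$. ∎

Let $\mathcal F$ be the bipartite graph joining each family to its members. It is a tree. For a set $W$ of variables, the components of $\mathcal F-W$ partition the families. The *interior* of a component $\mathcal C$ is its set of variables, and its *boundary* $\partial\mathcal C$ is its set of neighbors in $W$. By Fact 2.1, $\Delta_{\mathcal C}$ equals $\Delta$ on the interior and vanishes outside the interior and boundary.

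### B.3 Proof of (3.1)

**Cutting the tree.** Let $\mathcal T$ be the smallest subtree of $\mathcal F$ containing $T$. Call its nodes of degree at least three *junctions*. There are at most $k$ junctions, and their degrees sum to at most $3k$.

Let $W$ consist of $T$, the junctions that are variables, and, for each junction $\phi_v$, the variable $v$ and the neighbors of $\phi_v$ in $\mathcal T$. Then $|W|\le5k$. Since $T\subseteq W$, each component satisfies $\Delta_{\mathcal C}\in\mathbb R^{S\cup\partial\mathcal C}$.

A component with no junction has at most two boundary variables, and fewer than $|W|$ components have exactly two. Merge the components whose boundary is the same single variable. Every remaining component consists of one junction $\phi_v$ and those branches of $v$ that miss $T$. Altogether $\sum_{\mathcal C}|\partial\mathcal C|\le19k$.

By orthogonality and Cauchy–Schwarz, it suffices to prove
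$$|\Lambda(\Delta_{\mathcal C})|\le C\sqrt{\mu|\partial\mathcal C|}\,\|\Delta_{\mathcal C}\|.\tag{B.1}$$
For components with no junction, this is Lemma B.1 for a small move.

**Junction components.** Let $\mathcal C$ contain $\phi_v$, and let $P$ index the branches of $v$ that meet $T$. Thus $|\partial\mathcal C|=1+|P|$. The vector $h=\Delta_{\mathcal C}$ is supported on $v$, on the parents $p_i$ with $i\in P$, and on members of $S$ in the other branches. It touches at most $k+|S|\le m$ branches, so Lemma B.2 gives $h=\alpha\hat z+\sum_ig_i$. For $i\in P$, the vector $g_i$ has at most two nonzero entries.

Let $Q_P$ be the members of $Q$ in branches indexed by $P$, and let $\ell=|Q_P|\le|P|$. Let $\{v\}\cup J_0$ be the family addition for this $\ell$. For $q\in Q$, let $x_q$ be the population residual of $\alpha b_qe_q$ on $\mathbb R^S$.

If $q\in B_i$ with $i\notin P$, then $g_i-\alpha b_qe_q\in\mathbb R^S$, so $\|x_q\|\le\|g_i\|$. The set $J_0$ holds the $\ell$ largest empirical residuals, and $|Q_P\setminus J_0|=|J_0\setminus Q_P|$. Hence
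$$\sum_{q\in Q_P\setminus J_0}\|x_q\|^2\le\frac{1.1}{0.9}\sum_{q\in J_0\setminus Q_P}\|x_q\|^2\le C\|h\|^2.$$
Define
$$h_0=h-\sum_{i\in P}g_i+\sum_{q\in Q_P\setminus J_0}x_q.$$
Modulo $\mathbb R^S$, this vector equals $\alpha\big(e_v-\sum_{q\in Q_P\cap J_0}b_qe_q\big)$. So it is supported on $S\cup\{v\}\cup J_0$. Lemmas B.2 and B.3 give $\|h_0\|\le C\|h\|$.

Apply Lemma B.1 to $h_0$ using the family addition, and to each $g_i$ and $x_q$ in the display using small moves. There are at most $2|P|$ of the latter, with total squared norm at most $C\|h\|^2$. Cauchy–Schwarz gives (B.1). ∎

### B.4 Proof of (3.2)

**Cutting the tree.** Root $\mathcal F$ at a member of $T$, and let $R=250$. Working upward, mark a variable if its subtree contains at least $R$ members of $S$ that are not in the subtree of an already marked variable. Let $W$ now consist of $T$ and the marked variables, so $|W|\le k+|S|/R$.

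Each component of $\mathcal F-W$ has a family as its top node and one boundary variable above it. We put the components into groups. A component with at least $R$ members of $S$ forms a group alone. The other components below a given boundary variable are packed into groups with between $R$ and $2R$ members of $S$, leaving at most one smaller group.

For a group $\mathcal G$, let $N$ count the members of $S$ in its interior, let $b\ge1$ count its boundary variables, and let $E=\|\Delta_{\mathcal G}\|^2$. There are at most $|S|/R+|W|$ groups, and each member of $W$ lies directly below at most one. Therefore
$$\sum_{\mathcal G}(N-40b)\ge|S|-|W|-40\big(|S|/R+2|W|\big)\ge|S|/2-81k.$$
Since $\sum_{\mathcal G}E=\|\Delta\|^2$, it suffices to show that $E\gtrsim\mu N$ whenever $N\ge40b$.

**Small groups.** Suppose $N\le2R$. The vector $u+\Delta_{\mathcal G}$ vanishes on the interior, because $w$ does. Apply Lemma B.1 to the small move that deletes the interior members of $S$ and adds the boundary. This gives $E\ge\mu N/100$.

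**Large groups.** If $N>2R$, the group is a single component, with top node $\phi_v$ say. Call the components of $\mathcal G-\phi_v$ its *arms*. Let arm $i$ contain $N_i$ members of $S$ and have $b_i$ boundary variables below it. Its top variable is unmarked, so $N_i<R$.

If $N_i\ge2(1+b_i)$, use the small move that deletes these $N_i$ members and adds the arm's top variable and lower boundary. By Lemma B.1, the families in this arm contribute at least $\mu N_i/100$ to $E$. If $N'$ arms have $N_i\ge1$, it follows that
$$E\ge\frac{\mu}{100}\sum_{i:N_i\ge1}(N_i-1-2b_i)\ge\frac{\mu}{100}(N-N'-2b).$$
We are done if $N'\le0.9N$, so assume $N'>0.9N$. Then at least $0.8N$ arms have $N_i=1$, and at most $0.1N$ have $N_i\ge2$.

An arm with $b_i=0$ whose top is not $v$ is a whole branch of $v$, and it misses $T$. Among these branches, let $\mathcal L$ index those with exactly one member $a_i$ of $S$, and let $O$ index those with none. Let $P$ index all other branches of $v$. With $L=|\mathcal L|$, we have
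$$L\ge0.8N-b-1\ge0.75N,\qquad1+|P|\le1+0.1N+b\le L/5.$$

Suppose that $E\le\theta\mu L$ for a small absolute constant $\theta$. We show that a family exchange then contradicts stability.

**Finding the exchange.** Let $h^*$ be the part of $\Delta$ carried by $\phi_v$ and the families in the arms indexed by $\mathcal L\cup O$. By Fact 2.1, $\|h^*\|^2\le E$ and
$$h^*=\alpha_v\Big(e_v-\sum_{i\in P}\beta_ie_{p_i}\Big)-\sum_{i\in\mathcal L}u_{a_i}e_{a_i}.$$
It touches at most $1.2|S|\le m$ branches, so Lemma B.2 applies. Let $q_i$ be the member of $Q$ in $B_i$, and read its term as zero if there is none. Then
$$g_i=\alpha_vb_{q_i}e_{q_i}-u_{a_i}e_{a_i}\quad(i\in\mathcal L),\qquad g_i=\alpha_vb_{q_i}e_{q_i}\quad(i\in O).$$

Put $\zeta=\sqrt\mu/100$, and call $i\in\mathcal L$ *cheap* if $\|g_i\|\le\zeta$. Since $\sum_i\|g_i\|^2\le289\theta\mu L$, at least $0.9L$ indices are cheap when $\theta$ is small. Lemma B.1 gives $|u_{a_i}|\ge10\zeta$. So for cheap $i$, the member $q_i$ exists and $|\alpha_vb_{q_i}|\ge9\zeta$.

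Take $(a_0,q_0)=(a_i,q_i)$ for the cheap $i$ with the largest $|b_{q_i}|$, and let $\alpha$ be the resulting scalar. The vector $(\alpha_v-\alpha)b_{q_0}e_{q_0}$ is the empirical projection of that $g_i$ onto the span of $e_{q_0}$. Thus $|(\alpha-\alpha_v)b_{q_0}|\le1.2\zeta$, and so $|\alpha|\le2|\alpha_v|$. For every cheap $i$,
$$\|\alpha b_{q_i}e_{q_i}-u_{a_i}e_{a_i}\|_n^2\le1.1(2.2\zeta)^2\le\mu/1000,$$
so $q_i$ is matched.

**Matched members.** For each matched $q$, put $\omega_q=\alpha b_qe_q-u_{a(q)}e_{a(q)}$. Then $\|\omega_q\|^2\le\mu/900$. Since $u_{a(q)}^2\ge\mu/100$, this forces $\rho(a(q),q)^2\ge8/9$.

The variables $X_q$ are independent, so $\sum_q\rho(j,q)^2\le1$ for every $j$. Hence the partners are distinct, and $|K|\ge0.9L$.

A partner inside the branches must lie in the branch of $q$. A partner outside them forces $\rho(v,q)^2\ge8/9$, which holds for at most one $q$. So all but at most one of the $\omega_q$ are mutually orthogonal, and
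$$\Big\|\sum_q\omega_q\Big\|^2\le2\mu|K|/900.$$

**Unmatched members.** Let $\ell$ be the number of unmatched members in branches indexed by $P\cup\mathcal L$. Then $\ell\le|P|+0.1L$, so the exchange with this $\ell$ has $|J|\le0.3L\le|K|/2$.

Let $Q'$ be the unmatched members left out of $J$. They are the empirically smallest, and they are as numerous as the unmatched members in branches indexed by $O$. Therefore
$$\Big\|\sum_{q\in Q'}\alpha b_qe_q\Big\|^2\le C\sum_{i\in O}\|g_i\|^2\le C\theta\mu L.$$

**The contradiction.** Set
$$h=\alpha\hat z+\sum_{q\text{ matched}}\omega_q+\sum_{q\in Q'}\alpha b_qe_q=\alpha e_v-\sum_{q\in J\setminus\{v\}}\alpha b_qe_q-\sum_{a\in K}u_ae_a.$$
Then $u+h\in\mathbb R^{(S\setminus K)\cup J}$. Also $\|\alpha\hat z\|\le32\|h^*\|$, so
$$\|h\|^2\le(C\theta+1/150)\,\mu|K|.$$
For small $\theta$ this contradicts Lemma B.1. Hence $E>\theta\mu L\ge0.75\,\theta\mu N$. ∎

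### B.5 Proof of Theorem 3.2

Put $C_0=4(A+1)^2$, $c_0=1/(3C_0)$ and $\gamma^2=\min(1/100,c_0\varepsilon/3)$. With probability at least $1-\delta$, both $\mathcal E(4m,\gamma)$ and the conclusion of Lemma 3.1 hold. The rest of the argument is deterministic.

Let $f_w=\|y-w\|_n^2$. The vector $y-w$ has norm $\sigma$ and is orthogonal to $\mathbb R^{[d]}$. For any $S$ with $|S|\le3m$,
$$f(S)=f_w+2\langle y-w,\Delta\rangle_n+\|\Delta\|_n^2,\qquad|\langle y-w,\Delta\rangle_n|\le\gamma\sigma\|\Delta\|.\tag{B.2}$$
We also have
$$f(S)\ge f_w-2\gamma^2\sigma^2,\qquad0.9\le\frac{f(S)}{\sigma^2+\|\Delta\|^2}\le1.1.\tag{B.3}$$

**Stable sets.** Suppose $\mu k\ge\gamma^2\sigma^2$, and $S$ is $\mu$-stable with $|S|\le m/2$. By (3.1),
$$0.9\|\Delta\|^2-\gamma\sigma\|\Delta\|\le\langle y-u,\Delta\rangle_n\le A\sqrt{\mu k}\,\|\Delta\|.$$
Hence
$$\|\Delta\|^2\le C_0\mu k.\tag{B.4}$$
With (3.2) and (B.2), this gives $F_{\mu/2}(S)\le f_w+C_1(\mu/2)k$ for a constant $C_1\ge1$ that depends only on $A$. Fix an integer $C_*\ge\max(500,2C_1+4)$.

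**Invariants.** We claim that throughout the run,
$$\mu k\ge\gamma^2\sigma^2,\qquad F_\mu(S)\le f_w+C_1\mu k,\qquad|S|\le m/2.$$
All three hold initially.

A move lowers $F_\mu$ and produces a set of size at most $m/2+2m+1\le3m$. By (B.3), the new set satisfies $\mu|S|\le C_1\mu k+2\gamma^2\sigma^2$. So in fact $|S|\le(C_1+2)k\le m/2$.

When $\mu$ is halved, the second invariant is restored by the bound on $F_{\mu/2}$ above. The first persists because the stopping test failed, so that $\mu k/2>0.45c_0\varepsilon\sigma^2\ge\gamma^2\sigma^2$.

**Conclusion.** For each value of $\mu$, the objective stays in an interval of length $(C_1+2)\mu k$, so there are $O(k)$ moves. By the first invariant, $\mu$ takes $O(\log(2k\operatorname{var}(Y)/(\varepsilon\sigma^2)))$ values. The list of moves has polynomial size, which proves the time bound.

At termination, (B.3) and (B.4) give
$$\|\Delta\|^2\le C_0c_0\varepsilon f(S)\le\tfrac{1.1}{3}\,\varepsilon\,(\sigma^2+\|\Delta\|^2),$$
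and hence $\|\Delta\|^2\le\varepsilon\sigma^2$. ∎

### B.6 Proof of Theorem 3.5

**Part 1.** Put $s=(k_0+1)^{-1/2}$. For each sample $Z$ of Problem 3.4, draw an independent $X_*\sim\mathcal N(0,1)$ and set $X_j=Z_j+sX_*$.

Under $P_1$, given $H$, the variables $X_j$ with $j\in H$ are independent standard Gaussians. Moreover $X_*=s\sum_{j\in H}X_j+s\eta$, with $\eta$ standard and independent of them. Every other $X_j$ is $sX_*$ plus independent noise. This is a star polytree, with parents $H$ and all other leaves as children.

For $a\in H$, take $Y=X_a$ and use the other $d$ variables as covariates. They form a star of in-degree $k_0-1$. The conditional law of $Y$ depends only on
$$X_*/s-\sum_{j\in H\setminus\{a\}}X_j=Y+\eta.$$
So the regression is $k_0$-sparse with $\sigma^2=1/2$, and the algorithm returns a predictor of risk at most $3/4$ with probability $0.9$. Under $P_0$, every predictor of every $X_a$ has risk at least $\operatorname{var}(Z_a)=1$.

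Run the algorithm for each $a$, stopping it at its time bound. Evaluate each output on $C\log d$ held-out samples, and declare $P_1$ if some empirical risk is below $7/8$. Chi-square concentration and a union bound finish the proof.

**Part 2.** Let $\mathsf L^{\le\nu}$ be the projection of $dP_1/dP_0$ onto polynomials of degree at most $\nu$ in $L^2(P_0)$. By Cauchy–Schwarz, it suffices to show $\|\mathsf L^{\le\nu}\|_{L^2}^2\le e^{2k_0^2/d}$. We use the spiked Wishart calculation of [BKW20].

Let $\vartheta=k_0/(k_0+1)$. Given $H$, the likelihood ratio of one sample is a function of $\mathbf 1_H^\top Z/\sqrt{k_0}$. Its odd Hermite coefficients vanish, and its squared coefficient of degree $2j$ is $\binom{2j}{j}(\vartheta/2)^{2j}$.

Let $M=|H\cap H'|$ for an independent copy $H'$. Multiplying over the samples gives the power series of $(1-\vartheta^2M^2/k_0^2)^{-n/2}$, truncated by degree:
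$$\|\mathsf L^{\le\nu}\|_{L^2}^2=\mathbb E\sum_{j\le\nu/2}\binom{n/2+j-1}{j}\Big(\frac{\vartheta M}{k_0}\Big)^{2j}\le\mathbb E\sum_{j\le\nu/2}\frac{M^{2j}}{j!\,\nu^j}\le\mathbb Ee^M.$$
The first inequality uses $n+\nu\le k_0^2/\nu$, and the second uses $(2j)!\le j!\,\nu^j$. The moment generating function of the hypergeometric variable $M$ is at most that of the corresponding binomial [Hoe63]. Thus $\mathbb Ee^M\le(1+(e-1)k_0/d)^{k_0}\le e^{2k_0^2/d}$. ∎

## C Proofs of Section 4

*Proof of Theorem 4.1.* Lemma B.1 does not use the polytree assumption, and Appendix B.5 uses it only through (3.1) and (3.2). It therefore suffices to prove these two inequalities with $\bar k$ in place of $k$.

Take a rooted binary tree decomposition of width $t$ in which each node is the highest bag of at most one variable. Order the variables by the depth of their highest bags. By the Markov property, $X_v$ depends on earlier variables only through the other members of its highest bag. So $X$ is a Gaussian network in which $\phi_v$ lies in that bag, and we place $\phi_v$ there.

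Cutting edges of the decomposition splits it into parts. A variable is interior to a part if all its bags lie there, and on its boundary if only some do. Each cut edge contributes at most $t+1$ boundary variables to each side. By Fact 2.1, $\Delta_{\mathcal C}$ equals $\Delta$ on the interior of a part $\mathcal C$ and vanishes outside its interior and boundary.

**Inequality (3.1).** Mark the highest bags of the members of $T$, and the nodes of degree three in the subtree that they span. Cut every edge at these at most $2k$ nodes. This leaves at most $7k$ parts. Each is either a single marked bag, or has at most two cut edges and no interior member of $T$.

So each $\Delta_{\mathcal C}$ has at most $2(t+1)$ nonzero entries outside $S$. Lemma B.1 and Cauchy–Schwarz give $\Lambda(\Delta)\le\sqrt{28\mu\bar k}\,\|\Delta\|$.

**Inequality (3.2).** Put unit weight on the highest bag of each member of $S$. Working upward, cut above a node once the weight still attached to it reaches $R=12(t+1)$. Every part has weight below $2R=r$, and there are at most $|S|/R$ cuts. Hence $\sum_{\mathcal C}|\partial\mathcal C|\le|S|/6$.

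For each part, let $K$ be its interior members of $S$, and let $J$ be its boundary together with its interior members of $T$. Then $u+\Delta_{\mathcal C}\in\mathbb R^{(S\setminus K)\cup J}$. If $|K|\ge2|J|$, this is a small move, and Lemma B.1 gives $\|\Delta_{\mathcal C}\|^2\ge\mu|K|/100$. Summing over the parts,
$$\|\Delta\|^2\ge\frac{\mu}{100}\sum_{\mathcal C}\big(|K|-2|J|\big)\ge\frac{\mu}{100}\Big(|S|-3\sum_{\mathcal C}|\partial\mathcal C|-2k\Big)\ge\frac{\mu}{100}\Big(\frac{|S|}2-2k\Big).$$
This proves (3.2). ∎
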